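# Calibration of Inexact Stochastic Simulation Models without Differentiability: Asymptotic Normality at the Optimal Simulation Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator can be fitted to output data by minimizing a kernel score. Su and Klabjan proved that the fitted parameter is asymptotically normal even for inexact models, provided the simulated score is twice differentiable along sample paths. Discrete-event simulators have kinks and jumps that violate this condition. We prove asymptotic normality with no regularity of the sample paths, assuming instead that the output law is analytic in the parameter. Under a moment condition, this holds for every simulator driven by finitely many Gamma variates, whatever its logic. After the simulated score is filtered, $m$ observations and $n\gg m\log^2m$ sample paths give the same limit law as infinitely many simulations. For smoother paths we determine the optimal power of the logarithm. For black-box simulators, where every run is counted, we obtain a normal limit and confidence sets. With Gamma inputs, $N$ runs have effective sample size $\pi^2N/\log^2N$, and no adaptive procedure improves the constant.

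## 1 INTRODUCTION

The parameters of a simulation model often have to be inferred from the outputs of the system it describes. The likelihood is rarely available, and usually no parameter reproduces the system exactly. Su and Klabjan (2024) handle both difficulties by minimizing a kernel score. Their main theorem gives a normal limit for the resulting estimator around the best-fitting parameter.

That theorem requires two derivatives of the simulated score for almost every random seed. The requirement fails if a small change in a rate can make a customer balk or reverse two events. Such failures are more serious for inexact models. Estimators based on discontinuous moment functions converge at the square-root rate under correct specification (Pakes and Pollard, 1989), but can slow to the cube-root rate under misspecification (Hong and Li, 2024). We show that, for analytic output laws, the unavoidable loss is only logarithmic.

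**Notation and Setting** The data $X_1,\dots,X_m\in\mathbb R^d$ have marginal law $P_\star$. The simulator returns $Y(\theta)=G_\theta(Z)\sim P_\theta$, where $Z$ is a random seed. We fit $\theta$ in a compact set $\Theta\subset\mathbb R^p$. Independent seeds $Z_1,\dots,Z_n$ give sample paths $Y_j(\theta)=G_\theta(Z_j)$ and the *kernel simulated score*

$$\widehat L_{m,n}(\theta)=\frac1{n(n-1)}\sum_{i\ne j}k(Y_i(\theta),Y_j(\theta))-\frac2{mn}\sum_{i,j}k(Y_j(\theta),X_i).$$

Let $L_m$ be its expectation given the data, $L$ its unconditional expectation, and $\theta_\star$ the minimizer of $L$. Let $\widehat\theta_m$ and $\widehat\theta_{m,n}$ minimize $L_m$ and $\widehat L_{m,n}$. For i.i.d. data and $n/(m+n)\to\lambda\in(0,1)$, Theorem 2.4 of Su and Klabjan (2024) states that

$$\sqrt m(\widehat\theta_m-\theta_\star)\xrightarrow{d}N(0,C),\qquad \sqrt{m+n}(\widehat\theta_{m,n}-\theta_\star)\xrightarrow{d}N(0,C_\lambda),\tag{1}$$

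where

$$C=H^{-1}\Sigma H^{-1},\qquad C_\lambda=H^{-1}\Big(\frac{\Sigma_Z}\lambda+\frac\Sigma{1-\lambda}\Big)H^{-1}.$$

The matrices $\Sigma$ and $\Sigma_Z$ describe the gradient noise due to the data and the seeds. In their theorem $H$ is the expected pathwise Hessian. In ours it is $\nabla^2L(\theta_\star)$. The estimator $\widehat\theta_m$ is an ideal benchmark, since it uses exact expectations under $P_\theta$.

**Contribution and Outline** We remove the pathwise differentiability conditions from (1) and determine the simulation budget that is then needed.

- Theorem 2.3 treats the minimizer of a filtered version of $\widehat L_{m,n}$. Paths with mean-square Hölder exponent $\alpha\in[0,1]$ give the limit $N(0,C)$ once $n\gg m(\log m)^{2-2\alpha}$. The value $\alpha=0$ imposes no restriction on the paths. For mean-square differentiable paths, the theorem recovers $C_\lambda$.
- Proposition 2.4 shows that no estimator improves this power of the logarithm.
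- Theorem 2.5 gives a normal limit and confidence sets from $N$ independent runs in total, without gradients or control of the seeds.
- Theorem 2.6 shows that this last procedure is locally asymptotically minimax for Gamma inputs, including the constant.

The data may be dependent in the normal limits. Our analyticity assumption does not follow from the assumptions behind (1). It does hold for the queues that motivated that result, including cases where those assumptions fail. Section 2 states the results, Section 3 applies them to queues, and Section 4 concludes. All proofs are in the Supplementary Material.

### 1.1 Literature Review

Briol et al. (2019) prove central limit theorems for minimum maximum mean discrepancy (MMD) estimators with smooth, exact generators. Oates (2022) treats the ideal estimator under misspecification. Alquier et al. (2026) extend the normal limits to $\beta$-mixing time series through second-order expansions of the criterion. Together with Su and Klabjan (2024), these are the closest earlier results.

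Discontinuous simulators can be handled by smoothing their internal decisions (Bruins et al., 2018), by changing variables (Frazier et al., 2019), or by likelihood ratios of the input variates (Glynn, 1990). Each method needs access to the inside of the simulator, whereas we use outputs only. Zeng et al. (2026) study black-box calibration with a temporal-difference criterion, where misspecification also affects the attainable derivative-free rates.

Several of our tools are classical. Higher smoothness speeds up derivative-free optimization (Fabian, 1967; Polyak and Tsybakov, 1990). Our filter is a windowed flat-top kernel (Politis and Romano, 1999), and logarithmic frequency cutoffs are familiar from efficient estimation of analytic functions (Golubev et al., 1996). Our black-box gradient combines simultaneous perturbation (Spall, 1997) with an interpolation formula going back to Riesz (1914). Theis (2023) uses a formula of this kind as an optimal differentiation rule for band-limited functions. The contributions here are the limit laws for calibration and the matching lower bounds, in particular the exact bound over adaptive designs and unknown simulator logic.

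## 2 METHODOLOGY

### 2.1 Setting and Formal Model

**Kernel Embeddings** Let $k$ be a measurable positive semidefinite kernel with separable reproducing kernel Hilbert space $\mathcal H$. No smoothness of $k$ is assumed. The energy score with $0<\beta<2$ corresponds to $k(x,y)=\frac12(|x|^\beta+|y|^\beta-|x-y|^\beta)$. Write

$$\phi(x)=k(x,\cdot),\quad \mu_\theta=\mathbb E\phi(Y(\theta)),\quad \mu_\star=\mathbb E\phi(X_1),\quad \widehat\mu_m=\frac1m\sum_i\phi(X_i).$$

Then $L(\theta)=\|\mu_\theta\|^2-2\langle\mu_\theta,\mu_\star\rangle$. The *witness function* $f_\star=\mu_{\theta_\star}-\mu_\star$ vanishes for exact models.

The map $G_\theta(z)$ is defined for all $\theta\in\mathbb R^p$ and is jointly measurable. Seeds are independent of the data, and minimizers are chosen measurably. The letter $c$ denotes positive constants that may change between occurrences.

**Assumption 2.1.**

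1. **Analytic law:** For some $\gamma>0$, the map $\theta\mapsto\mu_\theta$ extends holomorphically, with values in the complexification of $\mathcal H$, to $\{\theta+iy:|y|_\infty<\gamma\}$, and
$$\|\mu_{\theta+iy}\|\le c\,e^{c|\theta|}(\gamma-|y|_\infty)^{-c}.\tag{2}$$
2. **Moments:** $\mathbb E\,k(Y(\theta),Y(\theta))^2\le ce^{c|\theta|}$ and $\mathbb E\,k(X_1,X_1)<\infty$.
3. **Optimum:** $L$ has a unique minimizer $\theta_\star$ over $\Theta$. It is an interior point, and $H=\nabla^2L(\theta_\star)$ is positive definite.
4. **Data:** $\sqrt m(\widehat\mu_m-\mu_\star)$ converges in law in $\mathcal H$ to a centered Gaussian element $\mathbb G$.

Item 4 holds for i.i.d. data. For bounded kernels it also holds for stationary data with summable strong mixing coefficients (Merlevède et al., 1997).

Let $D:\mathbb R^p\to\mathcal H$ be the derivative of $\mu$ at $\theta_\star$, and set $\Sigma=\operatorname{Cov}(2D^*\mathbb G)$. For i.i.d. data, $\Sigma=4\operatorname{Cov}(\nabla_\theta\mu_\theta(X_1)|_{\theta_\star})$, as in (1).

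**Gamma-Driven Simulators** Let $W=(W_l)$ be a finite vector of independent Gamma variables with fixed shapes $a_l$ and rates $e^{\theta_{j(l)}}$. Each coordinate of $\theta$ is the log-rate of at least one input. A simulator is *Gamma-driven* if its output has conditional law $Q(\cdot\mid W)$ for a Markov kernel $Q$ that does not depend on $\theta$. We call $Q$ its *logic*.

**Proposition 2.2.** *Suppose the simulator is Gamma-driven and $\int k(y,y)^2Q(dy\mid w)\le c(1+|w|)^c$. Then item 1 of Assumption 2.1 holds with $\gamma=\pi/2$, and so does the first bound in item 2. Moreover, $\theta\mapsto\mathbb Ef(Y(\theta))^2$ is continuous for each $f\in\mathcal H$.*

See Section A.3 for the proof. For a bounded kernel, every logic is allowed.

Other analytic models are covered by a change of coordinates. Suppose $\mu$ is holomorphic near a closed box that contains $\Theta$ in its interior, and the moment in item 2 is bounded on that box. Parametrize each side by an affine function of $\tanh t_j$. A thin strip then maps into the domain of holomorphy, so (2) holds for some $\gamma>0$. This includes the Gamma shape parameter, which Su and Klabjan (2024) exclude.

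**Filtered Simulated Score** Fix a real, even Schwartz function $K$ on $\mathbb R^p$ with $\int K(t)e^{i\omega\cdot t}dt=1$ for $|\omega|_1\le1$. Define

$$\sigma_n=\frac{\log n}{2\gamma}+\sqrt{\log n},\qquad K_\sigma(t)=\sigma^pK(\sigma t)e^{-|t|^2}.$$

The *filtered score estimator* is

$$\widehat\theta^{\rm F}_{m,n}\in\arg\min_{\theta\in\Theta}\,(K_{\sigma_n}*\widehat L_{m,n})(\theta).$$

It uses the same data and sample paths as $\widehat\theta_{m,n}$.

### 2.2 New Results on Asymptotic Normality without Differentiability

Let $\xi(\theta)=\phi(Y(\theta))-\mu_\theta$. The leading simulation noise in the score is

$$s_\theta=2\langle\xi(\theta),\mu_\theta-\mu_\star\rangle=2\{f_\star(Y(\theta))-\mathbb Ef_\star(Y(\theta))\}+2\langle\xi(\theta),\mu_\theta-\mu_{\theta_\star}\rangle.\tag{3}$$

Let $\alpha\in[0,1]$ be any number such that

$$\|s_{\theta_\star+h}-s_{\theta_\star}\|_{L^2}\le c|h|^\alpha\qquad(0<|h|\le1).\tag{4}$$

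Assumption 2.1 always permits $\alpha=0$. By (3), it permits $\alpha=1$ for exact models. The estimator does not use $\alpha$.

**Theorem 2.3 (Asymptotic Normality).** *Let Assumption 2.1 and (4) hold, let $m,n\to\infty$, and put $n_\alpha=n/\sigma_n^{2-2\alpha}$.*

1. *We have $\widehat\theta^{\rm F}_{m,n}-\theta_\star=O_p(m^{-1/2}+n_\alpha^{-1/2})$. If $n/\{m(\log m)^{2-2\alpha}\}\to\infty$, then*
$$\sqrt m(\widehat\theta^{\rm F}_{m,n}-\theta_\star)\xrightarrow{d}N(0,C).$$
2. *Suppose $n_\alpha/(m+n_\alpha)\to\lambda\in[0,1]$ and that the limit*
$$\rho(u,u')=\lim_{t\downarrow0}t^{-2\alpha}\,\mathbb E(s_{\theta_\star+tu}-s_{\theta_\star})(s_{\theta_\star+tu'}-s_{\theta_\star})$$
*exists for all $u,u'$. With $S=\iint\nabla K(u)\nabla K(u')^\top\rho(u,u')\,du\,du'$,*
$$\sqrt{\frac{mn_\alpha}{m+n_\alpha}}\,(\widehat\theta^{\rm F}_{m,n}-\theta_\star)\xrightarrow{d}N\big(0,H^{-1}\{\lambda\Sigma+(1-\lambda)S\}H^{-1}\big).$$
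3. *If $s_\theta$ has a mean-square gradient $\dot s$ at $\theta_\star$, then $\rho$ exists for $\alpha=1$, and $S=\operatorname{Cov}(\dot s)$.*

See Section A.4 for the proof. The matrix $\Sigma_Z$ in (1) is the covariance of the pathwise gradient of $s_\theta$, and the two gradients agree when both exist. For $\lambda\in(0,1)$, part 3 therefore gives exactly $C_\lambda$ after rescaling. Thus filtering has no first-order cost in this case, and it preserves the ideal limit at a nearly linear budget for arbitrary paths.

**Proposition 2.4 (Necessity of the Logarithm).** *Fix $\gamma>0$ and $\alpha\in[0,1]$. Take $\Theta=[-1,1]$ and a Gaussian kernel on $\mathbb R^2$. There are a target, a constant $c_0>0$ and, for each large $n$, two simulators with the following properties. Both satisfy Assumption 2.1 and (4) with constants independent of $n$. Every estimator $\widehat\theta$ based on the target law and $n$ entire sample paths satisfies*

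$$\Pr\big(|\widehat\theta-\theta_\star|\ge c_0n_\alpha^{-1/2}\big)\ge1/4$$

*for at least one of them.*

See Section A.5 for the proof. Uniform $\sqrt m$-consistency therefore requires at least order $m(\log m)^{2-2\alpha}$ paths.

### 2.3 New Black-Box Confidence Set Procedure and Analyses

Like (1), Theorem 2.3 counts sample paths, each of which may be evaluated many times. We now count every run. A run at $\theta$ returns one fresh draw from $P_\theta$ and nothing else.

Given a budget of $N$ runs, put $\sigma=\sigma_N$. Let $V=TU$, where $U$ is uniform on $\{-1,1\}^p$ and is independent of $T$, with

$$\Pr\Big(T=\frac{(2l+1)\pi}{2\sigma}\Big)=\frac4{\pi^2(2l+1)^2},\qquad l\in\mathbb Z.$$

The sine of a vector is taken coordinatewise, so $\sin(\sigma V)=\pm U$.

**Algorithm 1: Black-Box Kernel Score Estimation.** Set $N_0=\lceil N/\sigma\rceil$ and $N_1=N-2N_0$.

1. Draw $\vartheta_1,\dots,\vartheta_{N_0}$ independently from the standard normal density $q$ on $\mathbb R^p$. Run once at each, obtaining $Y_i$, and form
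$$\widetilde\mu_\theta=\frac1{N_0}\sum_i\frac{K_\sigma(\theta-\vartheta_i)}{q(\vartheta_i)}\phi(Y_i).$$
Let $\widetilde\theta$ minimize $\widetilde L(\theta)=\|\widetilde\mu_\theta\|^2-2\langle\widetilde\mu_\theta,\widehat\mu_m\rangle$ over $\Theta$, and let $\widetilde H=\nabla^2\widetilde L(\widetilde\theta)$.
2. Make $N_0$ runs at $\widetilde\theta$. Let $\bar\mu$ be the average of $\phi$ over their outputs, and set $\widetilde f=\bar\mu-\widehat\mu_m$.
3. Draw $N_1$ independent copies $V_j$ of $V$. Run once at each $\widetilde\theta+V_j$, obtaining $Y'_j$, and set
$$R_j=e^{-|V_j|^2}\{\widetilde f(Y'_j)-\langle\widetilde f,\bar\mu\rangle\},\qquad \widehat g=\frac{2\sigma}{N_1}\sum_jR_j\sin(\sigma V_j).$$
4. Return $\widehat\theta^{\rm B}=\widetilde\theta-\widetilde H^{-1}\widehat g$, using a pseudoinverse if necessary.

All inner products here are finite sums of kernel values. Define

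$$n_e=\frac N{\sigma_N^2}\sim\frac{4\gamma^2N}{\log^2N},\qquad r=\sqrt{\frac{mn_e}{m+n_e}},\qquad v=\operatorname{Var}f_\star(Y(\theta_\star)).$$

Let $\widehat v=N_1^{-1}\sum_jR_j^2$, and let $\widehat\Sigma$ be the sample covariance of the vectors $2\nabla_\theta\widetilde\mu_\theta(X_i)|_{\widetilde\theta}$.

**Theorem 2.5 (Black-Box Asymptotic Normality).** *Let Assumption 2.1 hold, and let $\mathbb Ef_\star(Y(\theta))^2$ be continuous at $\theta_\star$. If $m,N\to\infty$ and $n_e/(m+n_e)\to\lambda\in[0,1]$, then*

$$r(\widehat\theta^{\rm B}-\theta_\star)\xrightarrow{d}N(0,H^{-1}\Omega H^{-1}),\qquad \Omega=\lambda\Sigma+4(1-\lambda)vI_p.$$

*If the data are i.i.d. and $\Omega$ is positive definite, the set*

$$\Big\{\theta:(\theta-\widehat\theta^{\rm B})^\top\widetilde H\Big(\frac{\widehat\Sigma}m+\frac{4\widehat v}{n_e}I_p\Big)^{-1}\widetilde H(\theta-\widehat\theta^{\rm B})\le\chi^2_{1-a}(p)\Big\}$$

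*covers $\theta_\star$ with probability tending to $1-a$.*

See Section A.6 for the proof.

For Gamma-driven simulators, $n_e\sim\pi^2N/\log^2N$. To show that this is optimal, fix a bounded kernel, a logic $Q$ and a target $P_\star$. Let $\mathcal N_\delta$ consist of the pairs $(Q',P')$ with

$$\sup_wd_{\rm TV}\big(Q'(\cdot\mid w),Q(\cdot\mid w)\big)\le\delta,\qquad d_{\rm TV}(P',P_\star)\le\delta.$$

Write $\theta_\star'$ for the optimal parameter of $(Q',P')$. A *procedure* observes $m$ i.i.d. data points and makes $N$ runs. It may randomize, and it may choose each run anywhere in $\mathbb R^p$ using the data and all earlier outputs.

**Theorem 2.6 (Exact Efficiency).** *Suppose $(Q,P_\star)$ satisfies item 3 of Assumption 2.1. Then $\theta_\star'$ is unique on $\mathcal N_\delta$ for small $\delta$. Let $\gamma=\pi/2$, let $m,N\to\infty$, and let $n_e/(m+n_e)\to\lambda$. For every sequence of procedures $\widehat\theta$ and every coordinate $j$,*

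$$\lim_{A\to\infty}\lim_{\delta\downarrow0}\liminf_{m,N}\sup_{\mathcal N_\delta}\mathbb E\min\big\{r^2[H(\widehat\theta-\theta_\star')]_j^2,A\big\}\ge\Omega_{jj}.$$

*Algorithm 1 attains equality for all $j$ simultaneously, also with $\limsup$ in place of $\liminf$.*

See Section A.7 for the proof. The bound concerns the coordinates of $H(\widehat\theta-\theta_\star')$. We do not claim optimality for every other linear combination.

The ideal limit $N(0,C)$ corresponds to the value $\lambda\Sigma_{jj}$. Hence, when $v>0$, it is attainable locally uniformly **if and only if** $N/(m\log^2m)\to\infty$. The condition $v>0$ holds whenever $f_\star\ne0$ and $P_\star\ll P_{\theta_\star}$, because $\int f_\star\,d(P_{\theta_\star}-P_\star)=\|f_\star\|^2$.

## 3 APPLICATION TO QUEUEING MODELS

Consider sample paths of the form $Y(\theta)=\Psi(W)$, where $W_l=Z_le^{-\theta_{j(l)}}$ and the $Z_l$ are independent unit-rate Gamma variables.

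**Proposition 3.1.** *Suppose $k(\cdot,x)$ is Lipschitz uniformly in $x$, as it is for the Gaussian and Laplacian kernels and for the energy kernel with $\beta=1$.*

1. *If $\Psi$ is Lipschitz, then $s_\theta$ is mean-square differentiable at $\theta_\star$.*
2. *If $\Psi$ is affine on each cell of a finite hyperplane arrangement, with jumps allowed, then (4) holds with $\alpha=1/2$.*

See Section A.8 for the proof.

The G/G/1 models of Su and Klabjan (2024) fall under part 1, because the Lindley recursion makes average waiting times continuous and piecewise affine in $W$. Given items 3 and 4 of Assumption 2.1, Theorem 2.3 yields $C_\lambda$ for these models.

Their own theorem does not cover these models with the energy kernel at $\beta=1$. In that case each summand of the simulated score is almost surely affine in $(e^{-\theta_1},\dots,e^{-\theta_p})$ on a random neighborhood of $\theta_\star$. Its Hessian is then minus the diagonal matrix of its gradient. So the expected pathwise Hessian, which they require to be positive definite, equals $-\operatorname{diag}\nabla L(\theta_\star)=0$. By the chain rule it also vanishes in rate coordinates.

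Part 2 covers simulators that perform a bounded number of additions and comparisons. Examples are queueing networks with a fixed number of customers and visits that include balking, abandonment, finite buffers or priorities. For these, $n\gg m\log m$ paths suffice for the ideal limit.

## 4 CONCLUSION

For analytic output laws, asymptotic normality in kernel score calibration needs no differentiability of the simulator or the kernel. Rough paths cost at most a squared logarithm in the simulation budget, and for Gamma-driven black boxes we have identified the exact constant. The results are asymptotic, and we have not studied finite-sample performance. Growing parameter dimension and estimation from a single steady-state run remain to be treated.

## A SUPPLEMENTARY MATERIAL

Fix a closed box $B\supset\Theta$. All $C^2$ and $C^3$ norms are taken over $B$. Write $\Delta=\widehat\mu_m-\mu_\star$, so that $\|\Delta\|=O_p(m^{-1/2})$.

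### A.1 Known Results

The Fourier series of the triangular wave gives

$$x=\frac4\pi\sum_{l\ge0}\frac{(-1)^l\sin((2l+1)x)}{(2l+1)^2},\qquad|x|\le\pi/2.\tag{5}$$

For $a>0$, Stirling's formula and the absence of zeros of $\Gamma$ give

$$|\Gamma(a+iu)|^{-1}\le c(1+|u|)^{1/2}e^{\pi|u|/2},\qquad u\in\mathbb R.\tag{6}$$

We also use the following case of the van Trees inequality (Gill and Levit, 1995). Suppose the likelihood ratio of an experiment indexed by $t\in[-M,M]$ is a polynomial in $t$ with bounded coefficients and is bounded away from zero. If the Fisher information is at most $I$, every estimator satisfies

$$\sup_{|t|\le M}\mathbb E_t(\widehat t-t)^2\ge(I+\pi^2/M^2)^{-1}.\tag{7}$$

### A.2 Two Lemmas

Let $\mathcal A$ be the class of real or $\mathcal H$-valued functions with a holomorphic extension satisfying a bound of the form (2). Cauchy's estimates show that $\mathcal A$ is closed under differentiation. Extending the inner product bilinearly shows that $L\in\mathcal A$.

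**Lemma A.1.** *If $F\in\mathcal A$ and $\sigma=\sigma_n$, then*

$$\|K_\sigma*F-F\|_{C^2}=o(n^{-1/2}),$$

$$\sup_{\theta\in B}\big\|\sigma\,\mathbb E[\sin(\sigma V)e^{-|V|^2}F(\theta+V)]-\nabla F(\theta)\big\|=o(n^{-1/2}).$$

*Proof.* The bounds below depend only on the constants in (2). By pairing with unit vectors, we may therefore assume that $F$ is real. For $\theta\in B$, write

$$F(\theta+t)e^{-|t|^2}=\int\widehat F_\theta(\omega)e^{i\omega\cdot t}d\omega.$$

In the integral defining $\widehat F_\theta(\omega)$, shift each $t_j$ by $-i(\gamma-\eta)\operatorname{sign}\omega_j$, where $\eta=\gamma/(1+|\omega|_1)$. The Gaussian factor justifies the shift, and (2) gives

$$|\widehat F_\theta(\omega)|\le c(1+|\omega|_1)^ce^{-\gamma|\omega|_1}.$$

Consequently,

$$\int_{|\omega|_1>\sigma}(1+|\omega|_1)|\widehat F_\theta(\omega)|\,d\omega\le c\sigma^ce^{-\gamma\sigma}=o(n^{-1/2}).\tag{8}$$

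We have $F(\theta)=\int\widehat F_\theta$. The value $(K_\sigma*F)(\theta)$ is the same integral with a bounded multiplier that equals one on $|\omega|_1\le\sigma$. So (8), applied to $F$ and its derivatives, proves the first claim.

Taking $x=\pi z/(2\sigma)$ in (5) gives $\sigma\mathbb E[\sin(\sigma T)e^{izT}]=iz$ for $|z|\le\sigma$. If $|\omega|_1\le\sigma$, then $|\omega\cdot U|\le\sigma$, and therefore

$$\sigma\mathbb E[\sin(\sigma V)e^{i\omega\cdot V}]=i\,\mathbb E[UU^\top]\omega=i\omega.$$

For all $\omega$ the left side has norm at most $\sigma\sqrt p$. Since $\nabla F(\theta)=\int i\omega\widehat F_\theta(\omega)\,d\omega$, the second claim also follows from (8). ∎

**Lemma A.2.** *Let $L\in C^3$ satisfy item 3 of Assumption 2.1. There are $\varepsilon_0,c>0$ with the following property. If $\|L_1-L\|_{C^3}\le\varepsilon_0$ and $\varepsilon=\|L_2-L_1\|_{C^2}\le\varepsilon_0$, then $L_1,L_2$ have unique minimizers $\theta_1,\theta_2$ over $\Theta$. These are their only stationary points in a fixed ball around $\theta_\star$, and*

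$$|\theta_2-\theta_1|\le c\varepsilon,\qquad\big|\theta_2-\theta_1+\nabla^2L_1(\theta_1)^{-1}\nabla L_2(\theta_1)\big|\le c\varepsilon^2.$$

*Proof.* Choose an open ball around $\theta_\star$, contained in $\Theta$, on which $\nabla^2L\succeq H/2$. On the rest of $\Theta$, $L$ exceeds its minimum by a positive constant. For small $\varepsilon_0$, both functions are therefore minimized in the ball, where their Hessians dominate $H/4$. This gives uniqueness and $|\theta_2-\theta_1|\le c|\nabla L_2(\theta_1)|\le c\varepsilon$. On the segment between the minimizers, $\nabla^2L_2=\nabla^2L_1(\theta_1)+O(\varepsilon)$. Integrate along the segment and use $\nabla L_2(\theta_2)=0$. ∎

For any fixed partial derivative $\partial$ and $\sigma\ge1$, the definition of $K_\sigma$ also gives

$$|\partial K_\sigma(\theta-t)|\le c\sigma^ce^{-|t|^2/2},\qquad\theta\in B,\ t\in\mathbb R^p.\tag{9}$$

### A.3 Proof of Proposition 2.2

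The input density

$$p_\theta(w)=\prod_l\frac{e^{a_l\theta_{j(l)}}w_l^{a_l-1}\exp(-e^{\theta_{j(l)}}w_l)}{\Gamma(a_l)}$$

is entire in $\theta$. For $|y|_\infty<\pi/2$, with $\log\cos y$ taken coordinatewise,

$$|p_{\theta+iy}(w)|=p_{\theta+\log\cos y}(w)\prod_l(\cos y_{j(l)})^{-a_l}.$$

The moments of the Gamma law now give, for each fixed $b\ge0$,

$$\int(1+|w|)^b|p_{\theta+iy}(w)|\,dw\le ce^{c|\theta|}(\pi/2-|y|_\infty)^{-c}.$$

On compact subsets of the strip, these integrands have a common integrable majorant. We have $\mu_\theta=\int\{\int\phi\,dQ(\cdot\mid w)\}p_\theta(w)\,dw$, and the inner integral has polynomially bounded norm. Hence $\mu$ extends holomorphically and satisfies (2). The case $y=0$ gives the moment bound. Continuity follows by dominated convergence from $f(x)^2\le\|f\|^2k(x,x)$. ∎

### A.4 Proof of Theorem 2.3

Write $\sigma=\sigma_n$. Let $\xi_j(\theta)=\phi(Y_j(\theta))-\mu_\theta$, and let $\bar\xi$ be their average. Expanding the inner products gives

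$$\widehat L_{m,n}=L-2\langle\mu_\theta,\Delta\rangle+2\langle\bar\xi,\mu_\theta-\mu_\star\rangle-2\langle\bar\xi,\Delta\rangle+\frac1{n(n-1)}\sum_{i\ne j}\langle\xi_i,\xi_j\rangle.\tag{10}$$

Independence gives $\mathbb E\|\bar\xi(\theta)\|\le ce^{c|\theta|}n^{-1/2}$. In the last sum, terms from distinct unordered pairs are uncorrelated. So the last term has $L^2$ norm at most $ce^{c|\theta|}/n$.

By (9), any measurable $F$ satisfies

$$\|K_\sigma*F\|_{C^2}\le c\sigma^c\int e^{-|t|^2/2}|F(t)|\,dt.$$

By Fubini's theorem, the filtered score is almost surely well defined and smooth. After filtering, the last three terms of (10) have $C^2$ norms

$$O_p(\sigma^cn^{-1/2}),\qquad O_p(\sigma^c(mn)^{-1/2}),\qquad O_p(\sigma^cn^{-1}).$$

By Lemma A.1, filtering changes the first two terms by $o_p(n^{-1/2})$ in $C^2$.

Put $\varepsilon=m^{-1/2}+\sigma^cn^{-1/2}$. The filtered score is within $O_p(\varepsilon)$ of $L$ in $C^2$, and its last two terms are $O_p(\varepsilon^2)$. Also $\varepsilon^2=o(m^{-1/2}+n^{-1/2})$. Lemma A.2 therefore gives

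$$\widehat\theta^{\rm F}_{m,n}-\theta_\star=H^{-1}\Big(2D^*\Delta-\frac1n\sum_j\zeta_n(Z_j)\Big)+o_p(m^{-1/2}+n^{-1/2}),\tag{11}$$

where $\zeta_n=\nabla(K_\sigma*s)(\theta_\star)$ has mean zero.

Let $\kappa_\sigma(u)=\nabla_u\{K(u)e^{-|u|^2/\sigma^2}\}$. This function is odd and converges pointwise to $\nabla K$. A change of variables gives

$$\sigma^{\alpha-1}\zeta_n=-\int\kappa_\sigma(u)\,\sigma^\alpha(s_{\theta_\star+u/\sigma}-s_{\theta_\star})\,du.\tag{12}$$

Assumption 2.1 gives $\|s_\theta\|_{L^4}\le ce^{c|\theta|}$. So (4) extends to all $h$ with right side $c|h|^\alpha e^{c|h|}$. The Gaussian factor in $\kappa_\sigma$ absorbs the exponential. Hence the integrand in (12) has $L^2$ norm at most

$$c\big(|\nabla K(u)|+|u||K(u)|\big)|u|^\alpha,$$

which is integrable. It follows that $n^{-1}\sum_j\zeta_n(Z_j)=O_p(n_\alpha^{-1/2})$. The budget condition in part 1 implies $n_\alpha/m\to\infty$, so (11) proves part 1.

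Under the hypothesis of part 2, dominated convergence in (12) gives $\operatorname{Cov}(\sigma^{\alpha-1}\zeta_n)\to S$. Minkowski's inequality gives $\|\sigma^{\alpha-1}\zeta_n\|_{L^4}\le c\sigma^\alpha$. Since $\sigma^4/n\to0$, Lyapunov's theorem yields

$$\sqrt{n_\alpha}\,\frac1n\sum_j\zeta_n(Z_j)\xrightarrow{d}N(0,S).$$

This sum is independent of $\Delta$, so (11) proves part 2.

In part 3, $\rho(u,u')=u^\top\operatorname{Cov}(\dot s)u'$. Integration by parts gives $\int\nabla K(u)u^\top du=-I_p$, and hence $S=\operatorname{Cov}(\dot s)$. ∎

### A.5 Proof of Proposition 2.4

All outputs lie on the unit circle. We identify them with angles $y$ and take densities relative to the uniform law. On the circle, the Gaussian kernel equals $\sum_{l\ge0}b_l\cos l(y-y')$ with every $b_l>0$. Let the target have density $1+\sin y$. Set

$$\omega=\frac{\log n}{2\gamma},\qquad\eta=\tfrac12\sigma_n^{-2\alpha},\qquad t=\pm c_1\sqrt{\eta/n},$$

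where $c_1>0$ is small. The two signs define the two simulators.

With probability $\eta$, the path is $\theta\mapsto\Phi+\omega\theta$, where $\Phi$ has density $1+(t/\eta)\cos y$. Otherwise the path is generated by inversion, with a single uniform seed, from the densities $1+\sin\theta\cos(2y)/\{4(1-\eta)\}$. Thus $P_\theta$ has density

$$1+\tfrac14\sin\theta\cos2y+t\cos(y-\omega\theta).$$

Since $|t|e^{\gamma\omega}\le c_1$, (2) holds uniformly in $n$. The inversion paths are uniformly Lipschitz, because their densities are at least $1/2$. Therefore, for $|h|\le1$,

$$\mathbb E|Y(\theta+h)-Y(\theta)|^2\le\eta\min(4,\omega^2h^2)+ch^2\le c|h|^{2\alpha}.$$

The witness functions are uniformly Lipschitz, so (3) gives (4).

Orthogonality of the trigonometric functions gives, up to a constant,

$$L(\theta)=\frac{b_2}{64}\sin^2\theta-\frac{b_1}2t\sin\omega\theta.$$

The second term tends to zero in $C^3$. By Lemma A.2, the minimizer is unique and uniformly nondegenerate, and it equals $16(b_1/b_2)t\omega(1+o(1))$. The two minimizers are thus more than $2c_0n_\alpha^{-1/2}$ apart for some $c_0>0$.

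The $\chi^2$ divergence between the two path laws is at most $ct^2/\eta=cc_1^2/n$. For small $c_1$, the laws of $n$ paths have total variation distance at most $1/2$. An estimator that was within $c_0n_\alpha^{-1/2}$ with probability above $3/4$ under both laws would contradict this bound. ∎

### A.6 Proof of Theorem 2.5

**The pilot.** We have $\mathbb E\widetilde\mu=K_\sigma*\mu$. By (9) and the moment assumption, every derivative of $\widetilde\mu-\mathbb E\widetilde\mu$ of order at most $p+2$ has expected norm at most $c\sigma^cN_0^{-1/2}$ at each point of $B$. The fundamental theorem of calculus, applied in each coordinate, gives

$$\sup_B\|F\|\le c\sum_{a\in\{0,1\}^p}\int_B\|\partial^aF\|.$$

Together with Lemma A.1, this yields $\|\widetilde\mu-\mu\|_{C^2}=O_p(\sigma^cN^{-1/2})$.

Put $\varepsilon=m^{-1/2}+\sigma^cN^{-1/2}$, with $c\ge1$. Then $\varepsilon^2=o(1/r)$ and $\|\widetilde L-L\|_{C^2}=O_p(\varepsilon)$. Lemma A.2 gives

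$$\widetilde\theta-\theta_\star=O_p(\varepsilon),\qquad\widetilde H-H=O_p(\varepsilon).$$

**The conditional mean.** Let $\mathcal F$ be generated by the data and steps 1 and 2. We have $\|\bar\mu-\mu_{\widetilde\theta}\|=O_p(\sqrt{\sigma/N})=o_p(1/r)$. The centering constant in $R_j$ does not affect the mean of $\widehat g$, because $V$ is symmetric. Lemma A.1 and Taylor's formula therefore give

$$\begin{aligned}\mathbb E[\widehat g\mid\mathcal F]&=2\langle\nabla\mu_{\widetilde\theta},\widetilde f\rangle+o_p(N^{-1/2})\\&=\nabla L_m(\widetilde\theta)+o_p(1/r)\\&=H(\widetilde\theta-\theta_\star)-2D^*\Delta+o_p(1/r).\end{aligned}\tag{13}$$

**The conditional fluctuation.** Given $\mathcal F$, the vectors $R_j\sin(\sigma V_j)$ are i.i.d., with mean $o_p(1)$. Their conditional fourth moments are $O_p(1)$, because $|\widetilde f(y)|\le\|\widetilde f\|\sqrt{k(y,y)}$ and $e^{-4|V|^2+c|V|}$ is bounded.

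In probability, $\widetilde f\to f_\star$ and $\bar\mu\to\mu_{\theta_\star}$ in $\mathcal H$. So their conditional second moment matrix is

$$\mathbb E\big[UU^\top e^{-2|V|^2}w(\widetilde\theta+V)\mid\mathcal F\big]+o_p(1),\qquad w(\theta)=\mathbb E\{f_\star(Y(\theta))-\langle f_\star,\mu_{\theta_\star}\rangle\}^2.$$

The function $w$ grows at most exponentially, is continuous at $\theta_\star$, and has $w(\theta_\star)=v$. Since $V\to0$ in probability, the matrix tends to $vI_p$. Lyapunov's theorem, applied conditionally, gives

$$\sqrt{n_e}\,(\widehat g-\mathbb E[\widehat g\mid\mathcal F])\xrightarrow{d}N(0,4vI_p).$$

The conditional characteristic functions converge in probability to a constant function of the sample. Hence this limit is joint with, and independent of, that of $2\sqrt mD^*\Delta$.

**Conclusion.** Since $\widehat g=O_p(\varepsilon)$, replacing $\widetilde H$ by $H$ changes the estimator by $O_p(\varepsilon^2)$. By (13),

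$$H(\widehat\theta^{\rm B}-\theta_\star)=2D^*\Delta-(\widehat g-\mathbb E[\widehat g\mid\mathcal F])+o_p(1/r).$$

The normal limit follows from $r^2/m\to\lambda$ and $r^2/n_e\to1-\lambda$.

The same conditional moment bounds give $\widehat v\to v$ in probability. The derivative of $\widetilde\mu$ at $\widetilde\theta$ tends to $D$ in norm, and $m^{-1}\sum_ik(X_i,X_i)=O_p(1)$. For i.i.d. data, the law of large numbers then gives $\widehat\Sigma\to\Sigma$. Slutsky's theorem proves the coverage statement. ∎

### A.7 Proof of Theorem 2.6

**Uniqueness and attainment.** Differentiating $p_\theta(w)$ under the integral shows that, on $\mathcal N_\delta$, the embedding and the population score change by $O(\delta)$ in $C^3$. Lemma A.2 gives uniqueness.

Take any sequence of pairs in $\mathcal N_{\delta_m}$ with $\delta_m\to0$. The constants in items 1 and 2 of Assumption 2.1 depend only on $\sup k$ and the inputs. The quantities $\theta_\star,H,D,f_\star,\Sigma$ converge to those of the base pair, and the function $w$ of Section A.6 converges uniformly. Also $\mathbb E\|\Delta\|^2\le c/m$, and Lindeberg's theorem gives $2\sqrt mD^*\Delta\xrightarrow{d}N(0,\Sigma)$.

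These facts and Lemma A.2 are all that Section A.6 uses. Its normal limit therefore holds along every such sequence. Choosing pairs that nearly attain the supremum shows that the risk of Algorithm 1 is at most $\Omega_{jj}$, with $\limsup$ in place of $\liminf$.

For the lower bound, assume $\Omega_{jj}>0$. Fix $A$ and a small $\delta>0$, and set $M=\sqrt A/(4\Omega_{jj})$. We construct a family in $\mathcal N_\delta$ indexed by $|t|\le M$. All error terms below are uniform in $t$.

**Step 1: the family.** Put

$$\nu=P_{\theta_\star},\qquad g=f_\star-\textstyle\int f_\star\,d\nu,\qquad P^0_\theta=(1-\delta)P_\theta+\delta\nu.$$

Since $d\nu/dP_\theta^0\le1/\delta$, the quantity $J(\theta)=\int g^2(d\nu/dP^0_\theta)\,d\nu$ is bounded. Moreover,

$$|J(\theta)-v|=\Big|\int g^2\frac{d\nu}{dP^0_\theta}\,d(\nu-P^0_\theta)\Big|\le\frac c\delta\,d_{\rm TV}(P_\theta,\nu),$$

which tends to zero as $\theta\to\theta_\star$ by Scheffé's lemma. We can therefore fix $\eta>0$ such that

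$$e^{-2|\theta-\theta_\star|^2/\eta^2}J(\theta)\le v+\delta\qquad\text{for all }\theta\in\mathbb R^p.\tag{14}$$

With $\sigma=\sigma_N$, define

$$\omega=(1-\delta)\sigma,\qquad\tau=\frac{2r\sigma}N\le\frac2{\sqrt N},\qquad b(\theta)=e^{-|\theta-\theta_\star|^2/\eta^2}\sin\{\omega(\theta-\theta_\star)_j\}.$$

Let $e_j$ be the $j$th coordinate vector, and let $g_X$ be the function $2De_j$ centered under $P_\star$. Its variance is $\Sigma_{jj}$. The family is

$$P^t_\theta=P^0_\theta-t\tau\,b(\theta)\,g\nu,\qquad P^t_\star=\Big(1+\frac{tr}mg_X\Big)P_\star.$$

**Step 2: realization by a logic.** Select one input for each rate, and write $a_1,\dots,a_p$ for their shapes. The vector $x(W)$ of their negative logarithms has the law of $\theta-\log E$, where the $E_l$ are independent unit-rate Gamma variables. The characteristic function of $-\log E$ is

$$\varphi(u)=\prod_{l=1}^p\Gamma(a_l-iu_l)/\Gamma(a_l).$$

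Write $b(\theta)=\int\widehat b(u)e^{iu\cdot\theta}du$, and define the real function

$$\chi(x)=\int\frac{\widehat b(u)}{\varphi(u)}e^{iu\cdot x}du.$$

The function $\widehat b$ is a combination of two Gaussians of fixed width centered at $\pm\omega e_j$. By (6) and $\sigma\sim(\log N)/\pi$,

$$\|\chi\|_\infty\le c\,\omega^{1/2}e^{\pi\omega/2}=N^{(1-\delta)/2+o(1)}.$$

Hence $\tau\|\chi\|_\infty\to0$. Fubini's theorem gives $\mathbb E_\theta\chi(x(W))=b(\theta)$. Since $g$ is bounded and centered,

$$Q^t(dy\mid w)=(1-\delta)Q(dy\mid w)+\{\delta-t\tau\chi(x(w))g(y)\}\,\nu(dy)$$

is a Markov kernel for large $N$. It has output laws $P_\theta^t$ and is within total variation $\delta$ of $Q$. Since $g_X$ is bounded and $r/m\to0$, eventually $(Q^t,P_\star^t)\in\mathcal N_\delta$.

**Step 3: movement of the optimum.** Let $L^t$ be the population score of this pair and $\theta^t$ its minimizer. We have $\|L^0-L\|_{C^3}=O(\delta)$ and $\nabla L^0(\theta_\star)=2(1-\delta)D^*f_\star=0$. By Lemma A.2, $\theta^0=\theta_\star$. The Hessian $H_\delta=\nabla^2L^0(\theta_\star)$ tends to $H$ as $\delta\to0$.

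Now use $b(\theta_\star)=0$, $\nabla b(\theta_\star)=\omega e_j$, $\int gf_\star\,d\nu=v$ and $2D^*\int g_X\phi\,dP_\star=\Sigma e_j$. Direct differentiation gives

$$\nabla L^t(\theta_\star)=-t\Big\{2\tau\omega v\,e_j+(1-\delta)\frac rm\Sigma e_j\Big\}+O\Big(\frac{\tau\omega r}m\Big).$$

Since $2r\tau\omega=4(1-\delta)r^2/n_e$, it follows that

$$r\nabla L^t(\theta_\star)=-t(1-\delta)\Omega e_j+o(1).$$

Also $\|L^t-L^0\|_{C^2}=O(\sigma^2N^{-1/2}+m^{-1/2})$, and the square of this bound is $o(1/r)$. Lemma A.2 yields

$$r[H(\theta^t-\theta_\star)]_j=t\,d_\delta+o(1),\qquad d_\delta=(1-\delta)[HH_\delta^{-1}\Omega]_{jj}.\tag{15}$$

Note that $d_\delta\to\Omega_{jj}$ as $\delta\to0$.

**Step 4: information under any design.** Uniformly in $\theta$, we have $dP_\theta^t/dP_\theta^0=1+o(1)$. By (14), a run at any $\theta$ has Fisher information for $t$ at most

$$(1+o(1))\,\tau^2b(\theta)^2J(\theta)\le(1+o(1))\,\tau^2(v+\delta).$$

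The data have total information $(1+o(1))(r^2/m)\Sigma_{jj}$.

The rule that chooses the runs does not depend on $t$. So the likelihood ratio of the whole experiment is a product of factors that are affine in $t$ and uniformly close to one. Their scores are martingale differences, and the conditional informations add. Since $N\tau^2\to4(1-\lambda)$, the total information is at most $\Omega_{jj}+4\delta+o(1)$.

**Step 5: the risk.** Take $\delta$ so small that $0<d_\delta\le2\Omega_{jj}$. Given a procedure, let $\widehat t$ be $r[H(\widehat\theta-\theta_\star)]_j/d_\delta$, clipped to $[-M,M]$. Clipping does not increase the error, and $d_\delta^2(\widehat t-t)^2\le A$. The function $x\mapsto\min(x^2,A)$ is Lipschitz, so (15) gives

$$\mathbb E_t\min\{r^2[H(\widehat\theta-\theta^t)]_j^2,A\}\ge d_\delta^2\,\mathbb E_t(\widehat t-t)^2-o(1).$$

By (7), the lower limit of the maximal risk is at least

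$$\frac{d_\delta^2}{\Omega_{jj}+4\delta+\pi^2/M^2}.$$

Letting $\delta\to0$ and then $A\to\infty$ gives $\Omega_{jj}$. ∎

### A.8 Proof of Proposition 3.1

In both cases $|\Psi(w)|\le c(1+|w|)$ almost everywhere and $k(y,y)\le c(1+|y|)$, so Proposition 2.2 applies. The function $f_\star$ is Lipschitz, and $\|\phi(y)-\phi(y')\|^2\le c|y-y'|$. Let $W$ and $W^h$ be the inputs at $\theta_\star$ and $\theta_\star+h$. For $|h|\le1$, we have $|W^h_l-W_l|\le c|h|W_l$.

For part 1, Rademacher's theorem shows that $f_\star\circ\Psi$ is differentiable almost everywhere. Since $W$ has a density, $h\mapsto f_\star(\Psi(W^h))$ is almost surely differentiable at zero. Its difference quotients are bounded by $c|W|$, so it is differentiable in mean square. The last term of (3) is also mean-square differentiable at $\theta_\star$, because $\xi$ is mean-square continuous and $\mu$ is differentiable.

For part 2, if $W$ and $W^h$ lie in the same cell, the outputs differ by at most $c|h||W|$. Otherwise they differ by at most $c(1+|W|)$, and some hyperplane $\sum_lb_lw_l=b_0$ of the arrangement separates them. Then

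$$\Big|\sum_lb_lW_l-b_0\Big|\le c|h|\max_l|b_l|W_l.$$

Let $l$ attain the maximum, and divide by $|b_l|W_l$. For small $h$, this confines $\log W_l$ to an interval of length $c|h|$ determined by the other inputs.

The density of $\log W_l$ remains bounded after weighting by $1+W_l^2$. Use independence and $1+|W|^2\le\prod_l(1+W_l^2)$, and sum over the finitely many hyperplanes and indices. This gives

$$\mathbb E\big[(1+|W|^2)\mathbf 1\{\text{the cell changes}\}\big]\le c|h|.$$

Hence $\mathbb E|Y(\theta_\star+h)-Y(\theta_\star)|^2\le c|h|$. Since $f_\star$ is Lipschitz and the last term of (3) is $O(|h|)$ in $L^2$, (4) holds with $\alpha=1/2$. ∎
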